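# Optimal prediction rates for the BdryMatérn GP on irregular domains, and the gain from boundary information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BdryMatérn Gaussian process (GP) of Ding, Mak and Wu incorporates boundary conditions on irregular domains. Its authors asked how fast its posterior contracts, and whether boundary information improves the prediction rate. Standard theory does not apply, because the sample paths are singular at irregular boundary points. We show that these singularities do not slow the BdryMatérn predictor. Our main tool is a sampling inequality of arbitrarily high order for solutions of elliptic equations, in which only the source needs to be smooth. It allows bounded measurable coefficients and fractal boundaries. With smoothness $\nu>2$ in dimension $d$, we obtain the optimal mean squared error $n^{-2\nu/d}$ for space-filling and uniformly random designs on all corkscrew domains, together with minimax posterior contraction. For Dirichlet boundaries, a sequential design attains this rate on every bounded open set. Random designs do so if $\nu<2+d/2$, and can fail if $\nu>2+d/2$. Finally, boundary information yields a polynomial gain. On a T-shaped domain, the Matérn GP has squared error $n^{-5/3}$ up to logarithms, against $n^{-\nu}$ for the BdryMatérn GP. A polynomial gap also holds, in the worst case, for every deterministic predictor that is not given the boundary.

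## 1. Introduction

When each run of a simulator is expensive, a surrogate model is judged by how quickly its error falls with the number of runs $n$. The behavior of the response on the boundary of the input domain is often known in advance, and several GP models make use of this knowledge [3, 4, 5]. For the hypercube, [2] established rates for such a model using product kernels and sparse grids.

For irregular domains $\mathcal X\subset\mathbb R^d$, Ding, Mak and Wu [1] introduced the BdryMatérn GP. This is the solution of $(\kappa^2-\Delta)f=W$ under the known boundary condition, where $W$ is a Matérn field. In their experiments, its error appeared to decay faster than that of the Matérn GP. They left two questions open: what is its contraction rate on an irregular domain, and how much does boundary information improve prediction?

The obstacle is a lack of smoothness. The usual proof of an error bound of order $h^s$, for a design with fill distance $h$, requires $s$ derivatives up to the boundary. However, at a re-entrant right angle, a Dirichlet BdryMatérn path behaves like $r^{2/3}$, however large $\nu$ is. The differentiability established in [1] is therefore an interior property. On a rougher domain, the singularities may be spread over the whole boundary.

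We answer both questions without using higher derivatives of $f$.

1. **Space-filling designs.** A solution whose source lies in $H^{s-2}$ is determined to order $h^s$ by its values on any design with fill distance $h$ (Theorem 3.1). This holds for Dirichlet, Neumann and Robin boundaries, and for merely measurable coefficients. To our knowledge, the best previous order for this class from such point values was $h^2$, regardless of $s$. Minimax posterior contraction follows (Theorem 3.3).
2. **Arbitrary domains.** The optimal mean squared error is of order $n^{-2\nu/d}$ on every bounded open set (Theorem 4.1). For uniformly random designs, the worst exponent over all such sets is exactly $\min\{2\nu/d,\,1+4/d\}$ (Theorem 4.2).
3. **The gain.** Boundary information leaves the rate unchanged on a fixed smooth domain, but improves it by a power of $n$ on every non-convex polygon (Theorem 5.1). Over a class of uniformly Lipschitz domains, no deterministic predictor without boundary information can match the BdryMatérn GP (Theorem 5.2).

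Section 2 gives the model and reviews related work. Sections 3, 4 and 5 treat the three items in turn, and Section 6 concludes. Longer proofs are in the appendices.

## 2. Background & Motivation

### 2.1 GP Modeling and the BdryMatérn Kernel

Fix $\nu>2$, $\kappa>0$, $\Lambda\ge1$ and an open cube $Q\supset\overline{\mathcal X}$. Set
$$\mu=\nu-2,\qquad t=\mu+d/2,\qquad s=t+2=\nu+d/2 .$$
Let $A(x)$ be a measurable symmetric matrix with eigenvalues in $[\Lambda^{-1},\Lambda]$. We consider two settings.

- **(D)** $\mathcal X$ is any non-empty bounded open set, and $V=H_0^1(\mathcal X)$.
- **(R)** $\mathcal X$ is a bounded Lipschitz domain, $V=H^1(\mathcal X)$, and $0\le c_{\rm R}\in L^\infty(\partial\mathcal X)$.

On $V$, define
$$\mathcal E(u,v)=\int_{\mathcal X}(A\nabla u\cdot\nabla v+\kappa^2uv)+\int_{\partial\mathcal X}c_{\rm R}uv,$$
omitting the last term in (D). Setting (R) imposes the Robin condition with the outward conormal, and $c_{\rm R}=0$ gives the Neumann condition. Let $L$ be the associated self-adjoint operator and $G=L^{-1}$. Thus $u=Gg$ means that $u\in V$ and $\mathcal E(u,v)=\int_{\mathcal X}gv$ for all $v\in V$.

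Let $W$ be a zero-mean Matérn GP on $\mathbb R^d$ with smoothness $\mu$. Its reproducing kernel Hilbert space (RKHS) $H$ is $H^t(\mathbb R^d)$ with an equivalent norm. The **BdryMatérn GP** with smoothness $\nu$ is $f=GW$. The model of [1] is the case $A=I$. As there, inhomogeneous boundary data can be placed in the mean function.

We write $\|\cdot\|_p$ and $\|\cdot\|_{H^1}$ for norms on $\mathcal X$. Constants in $\lesssim$ may depend on $d,\nu,\kappa,\Lambda,Q$ and the law of $W$, and in (R) also on $\mathcal X$. Any further dependence is stated.

We use four standard facts.

**(F1) Extension.** There is a linear extension operator $\mathrm{Ext}$, bounded from $L^2(\mathcal X)$ to $L^2(\mathbb R^d)$ and from $V$ to $H^1(\mathbb R^d)$. In (D) it is extension by zero.

**(F2) Heat kernel** [18, Chapter 2; 19]. The semigroup $P_\tau=e^{-\tau L}$ has a symmetric kernel, continuous on $\mathcal X\times\mathcal X$, with
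$$0\le p_\tau(x,y)\lesssim\tau^{-d/2},\qquad \int p_\tau(x,y)\,dy\le e^{-\kappa^2\tau}.$$
The bounds hold because $\mathcal E$ is a Dirichlet form that satisfies Nash's inequality.

**(F3) Interior regularity** [20, Theorems 8.17 and 8.22]. Let $B$ be a ball of radius $r\le1$. If $u\in H^1(B)$ solves $\kappa^2u-\operatorname{div}(A\nabla u)=g$ with $g$ bounded, then $u$ is continuous and
$$\sup_{\frac12B}|u|\lesssim r^{-d/2}\|u\|_{L^2(B)}+r^2\|g\|_{L^\infty(B)}.$$

**(F4) Polynomial approximation** [21]. Let $\sigma\in\{t,s\}$, and let $B$ be a ball or cube of size $r$. For $g\in H^\sigma(\mathbb R^d)$ there is a polynomial $q$ of degree less than $\sigma$ with
$$\|g-q\|_{L^\infty(B)}\lesssim r^{\sigma-d/2}|g|_{\sigma,B}.$$
Here $|\cdot|_{\sigma,B}$ is the Sobolev–Slobodeckij seminorm. For sets of bounded overlap, $\sum_B|g|^2_{\sigma,B}\lesssim\|g\|_{H^\sigma}^2$.

If $u=Gg$, then $u-P_\tau u=\int_0^\tau P_{\tau'}g\,d\tau'$. Hence (F2) gives, for $p\in\{2,\infty\}$ and $\tau,r>0$,
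$$\|u-P_\tau u\|_p\le\tau\|g\|_p,\qquad \|u\|_\infty\lesssim r^{-d/2}\|u\|_2+r^2\|g\|_\infty .\tag{1}$$

By (F2) and (F3), $G$ maps bounded functions to bounded continuous functions on $\mathcal X$, with norm at most $\kappa^{-2}$. Let $\phi_x\in H$ represent the functional $g\mapsto Gg(x)$. The BdryMatérn kernel is then $\langle\phi_x,\phi_{x'}\rangle_H$. Its RKHS is $\mathcal H=G(H)$, with norm $\|u\|_{\mathcal H}=\inf\{\|g\|_H:Gg=u\}$.

Suppose the response is observed without noise on $\mathbf X=\{x_1,\dots,x_n\}\subset\mathcal X$. The posterior mean $\hat f_n$ is the interpolant of least $\mathcal H$-norm, and the posterior variance is
$$v_{\mathbf X}(x)=\operatorname{dist}(\phi_x,\operatorname{span}\{\phi_{x_i}\})^2=\sup\{|Gg(x)|^2:\|g\|_H\le1,\ Gg|_{\mathbf X}=0\}.\tag{2}$$
We write $\mathrm{MSE}(\mathbf X)=\int_{\mathcal X}v_{\mathbf X}$. This is the expectation of $\|f-\hat f_n\|_2^2$ under the prior.

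### 2.2 Existing Work on Prediction Rates

**Smoothness-based approaches:** Classical sampling inequalities give $\|u\|_2\lesssim h^s\|u\|_{H^s}$ on a Lipschitz domain when $u$ vanishes on a design with fill distance $h$ [6, 7]. Random designs are treated in [8] under a cone condition. Karvonen, Cirak and Girolami [9] obtain rates, with noisy data, for priors of the form $GW$. They use elliptic regularity, and so assume a $C^{k+2}$ boundary and $C^{k+1}$ coefficients for sources in $H^k$. This route fails already for a non-convex polygon, where $\mathcal H\not\subset H^2$.

**Homogenization-based approaches:** For measurable coefficients and $d\le3$, Owhadi, Zhang and Berlyand [10] recover $Gg$ from point values with error $h\|g\|_2$ in $H^1$, which corresponds to order $h^2$ in $L^2$. Owhadi [11] interprets this as GP prediction. He also allows smooth priors on the source, but evaluates the rate only for white noise. Maier [12] obtains arbitrarily high order from smoothness of the source alone, and this is the closest precedent for Theorem 3.1. His method matches polynomial moments of the solution on every mesh cell, and gains accuracy from the resulting orthogonality. Point values provide no such orthogonality.

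**Width-based approaches:** Bounds on Kolmogorov widths yield good specially chosen designs [13, 14, 16]. For a fixed kernel, the resulting greedy rates pass to arbitrary subdomains [15]. The BdryMatérn kernel changes with the domain, so its widths must be bounded separately. These methods also do not cover a prescribed design or uniform sampling.

## 3. Prediction Rates for Space-Filling Designs

### 3.1 A Sampling Inequality for Non-Smooth Solutions

We call $\mathcal X$ a **corkscrew domain** if there are $\theta,r_0\in(0,1]$ such that $B(x,r)\cap\mathcal X$ contains a ball of radius $\theta r$ for all $x\in\mathcal X$ and $r\le r_0$. Examples include Lipschitz domains, the slit disk and the Koch snowflake. Whenever this condition is assumed, constants may depend on $\theta$ and $r_0$.

The fill distance of $\mathbf X$ is $\sup_{x\in\mathcal X}\operatorname{dist}(x,\mathbf X)$. We write $|u(\mathbf X)|^2=\sum_iu(x_i)^2$.

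**Theorem 3.1 (Sampling inequality).** *Let $\mathcal X$ be a corkscrew domain, in setting (D) or (R). There is $h_0>0$ with the following property. If $\mathbf X$ has fill distance at most $h\le h_0$, then for all $g\in H$ and $u=Gg$,*
$$\|u\|_2+h\|u\|_{H^1}+h^2\|g\|_2+h^{d/2}\|u\|_\infty\lesssim h^s\|g\|_H+h^{d/2}|u(\mathbf X)|.\tag{3}$$
*In particular, $\sup_xv_{\mathbf X}(x)\lesssim h^{2\nu}$. If the data come from $f_0\in\mathcal H$, then $\|f_0-\hat f_n\|_2\lesssim h^s\|f_0\|_{\mathcal H}$.*

The idea of the proof is that a function which vanishes on $\mathbf X$ must oscillate at scale $h$, whereas a solution with a smooth source can do so only if it is very small. The next lemma makes the second statement precise.

For $r\le r_0$, take a maximal $r$-separated subset $\{z_i\}$ of $\mathcal X$. The balls $B_i=B(z_i,r)$ cover $\mathcal X$ with bounded overlap. Choose balls $B_i'\subset B_i\cap\mathcal X$ of radius $\theta r$, and put
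$$N_r(g)^2=\sum_ir^d\|g\|^2_{L^\infty(B_i)}.$$
Then $\|g\|_2+r^{d/2}\|g\|_\infty\lesssim N_r(g)$.

**Lemma 3.2 (Inverse inequality).** *For $r\le r_0$, $g\in H$ and $u=Gg$,*
$$N_r(g)\lesssim r^{-1}\|u\|_{H^1}+r^t\|g\|_H,\tag{4}$$
$$r\|u\|_{H^1}+r^2N_r(g)+r^{d/2}\|u\|_\infty\lesssim\|u\|_2+r^s\|g\|_H.\tag{5}$$

*Proof.* Let $q_i$ approximate $g$ on $B_i$ as in (F4). Let $\chi_i\in C_c^\infty(B_i')$ satisfy $0\le\chi_i\le1$, $\chi_i=1$ on $\frac12B_i'$ and $|\nabla\chi_i|\lesssim1/r$. We test the equation with $\chi_iq_i$. By scaling and the equivalence of norms on polynomials of bounded degree,
$$\begin{aligned}\|q_i\|^2_{L^2(B_i)}\lesssim\int\chi_iq_i^2&=\mathcal E(u,\chi_iq_i)+\int(q_i-g)\chi_iq_i\\&\lesssim\big(r^{-1}\|u\|_{H^1(B_i')}+r^t|g|_{t,B_i}\big)\|q_i\|_{L^2(B_i)}.\end{aligned}$$
Also, $r^{d/2}\|g\|_{L^\infty(B_i)}\lesssim\|q_i\|_{L^2(B_i)}+r^t|g|_{t,B_i}$. Squaring and summing over $i$ gives (4).

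Next we test the equation with $u$. By (4),
$$\|u\|_{H^1}^2\lesssim\mathcal E(u,u)=\int gu\lesssim\big(r^{-1}\|u\|_{H^1}+r^t\|g\|_H\big)\|u\|_2.$$
Young's inequality bounds the first term of (5). The second term is then bounded by (4), and the third by (1). ∎

*Proof of Theorem 3.1.* Use the above cover with radius $\rho=2h/\theta$. Each $B_i'$ has radius $2h$, so the closure of $\frac12B_i'$ contains a design point $y_i$. By bounded overlap, each design point is chosen a bounded number of times.

Let $m_i$ be the mean of $u$ on $B_i'$. The function $u-m_i$ solves the equation in $B_i'$ with source $g-\kappa^2m_i$. Moreover, $\rho^{d/2}|m_i|\lesssim\|u\|_{L^2(B_i')}$. So (F3) and Poincaré's inequality give
$$\rho^{d/2}|u(y_i)-m_i|\lesssim\rho\|u\|_{H^1(B_i')}+\rho^{2+d/2}\|g\|_{L^\infty(B_i)}.$$
This estimate is a version of [10, Lemma 3.1].

Since $|B_i'|=\theta^d|B_i|$, Poincaré's inequality on the full ball gives
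$$\|\mathrm{Ext}\,u-m_i\|_{L^2(B_i)}\lesssim\rho\|\nabla\mathrm{Ext}\,u\|_{L^2(B_i)}.$$
Combine these two estimates, square and sum over $i$. Using (F1) and then (4),
$$\begin{aligned}\|u\|_2&\lesssim h^{d/2}|u(\mathbf X)|+h\|u\|_{H^1}+h^2N_\rho(g)\\&\lesssim h^{d/2}|u(\mathbf X)|+h\|u\|_{H^1}+h^s\|g\|_H.\end{aligned}\tag{6}$$

Now apply (5) at the larger scale $r=Kh$. With a constant independent of $K$,
$$h\|u\|_{H^1}\lesssim K^{-1}\|u\|_2+K^{s-1}h^s\|g\|_H.$$
Fix $K\ge2/\theta$ so large that the term $K^{-1}\|u\|_2$ can be absorbed into the left side of (6), and set $h_0=r_0/K$. This bounds $\|u\|_2$ as claimed. The remaining terms of (3) follow from (5) with $r=h$.

The variance bound follows from (2) and (3). For the last claim, note that $f_0-\hat f_n$ vanishes on $\mathbf X$ and has $\mathcal H$-norm at most $\|f_0\|_{\mathcal H}$. ∎

Because the constants depend on $A$ only through $\Lambda$, the theorem also applies to nonlinear simulators. Consider $\kappa^2u-\operatorname{div}\nabla_\xi F(x,\nabla u)=g$, where $F$ is $C^2$ in $\xi$ and its Hessian has eigenvalues in $[\Lambda^{-1},\Lambda]$. The difference of two solutions with the same Dirichlet data solves a linear equation, whose coefficient is an averaged Hessian. That difference therefore satisfies (3).

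### 3.2 Posterior Contraction

We next allow a fixed response $f_0$ that need not lie in $\mathcal H$. Call a sequence of designs **regular** if the fill distance is $O(n^{-1/d})$ and, for some $c>0$, the balls $B(x_i,cn^{-1/d})$ are disjoint and contained in $\mathcal X$.

**Theorem 3.3 (Posterior contraction).** *Let $A=I$, let $\mathcal X$ be a corkscrew domain in setting (D) or (R), and let the designs be regular. For $\beta>0$, uniformly over $f_0=Gg_0$ with $\|g_0\|_{C^\beta(\mathbb R^d)}\le1$,*
$$\mathbb E\big[\|f-f_0\|_2^2\ \big|\ f(\mathbf X)=f_0(\mathbf X)\big]=O\big(n^{-2\min\{\nu,\,\beta+2\}/d}\big).$$
*This rate is minimax optimal whenever $\nu\ge\beta+2$.*

The proof is in Appendix A.

## 4. Prediction Rates on Arbitrary Domains

We now drop the corkscrew condition. For each integer $m\ge0$, there is a subspace $U_m\subset H$ of dimension at most $m$ such that all $g\perp U_m$ satisfy
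$$\|g\|_{L^\infty(Q)}\lesssim(m+1)^{-\mu/d}\|g\|_H,\qquad\|g\|_{L^2(Q)}\lesssim(m+1)^{-t/d}\|g\|_H.\tag{7}$$
For small $m$, take $U_m=\{0\}$. Otherwise, split $Q$ into order $m$ congruent cubes, and let $U_m$ be spanned by the representers of all moments of degree less than $t$ on each cube. The $L^2$ projection onto these polynomials is bounded on $L^\infty$ of a cube, so (F4) gives (7).

### 4.1 Sequential Designs

Call a nested sequence of designs **greedy** if $v_{\mathbf X_n}(x_{n+1})\ge\frac12\sup_xv_{\mathbf X_n}(x)$ for all $n\ge0$.

**Theorem 4.1 (Optimal rate on every domain).** *In setting (D) or (R), greedy designs satisfy*
$$\sup_xv_{\mathbf X_n}(x)\lesssim n^{-2\nu/d}.$$
*In (D), the constant does not depend on $\mathcal X$. Conversely, every $n$-point design has $\mathrm{MSE}(\mathbf X)\gtrsim n^{-2\nu/d}$, with a constant that also depends on the inradius of $\mathcal X$.*

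*Proof.* Let $m\ge1$ and $\tau=m^{-2/d}$. By (F2), $\operatorname{tr}P_\tau=\iint p_{\tau/2}^2\lesssim m$. Hence $L$ has $O(m)$ eigenvalues below $1/\tau$. Enlarge $U_m$ by the representers of the $L^2$ inner products with the corresponding eigenfunctions.

If $g$ is orthogonal to the enlarged space, then $\|Gg\|_2\le\tau\|g\|_2$. By (1) with $r=\sqrt\tau$ and by (7),
$$\|Gg\|_\infty\lesssim\tau\big(m^{1/2}\|g\|_2+\|g\|_\infty\big)\lesssim m^{-\nu/d}\|g\|_H.$$
So the bounded set $\{\phi_x\}$ has compact closure and Kolmogorov widths $O(m^{-\nu/d})$.

By [13, Theorem 3.1], if a compact subset of a Hilbert space has norms at most $M$ and widths at most $Mm^{-\gamma}$, then weak greedy selection has error at most $CMn^{-\gamma}$. Here $C$ depends only on $\gamma$ and the greedy parameter. As observed in [14], this error is $\sup_x v_{\mathbf X_n}(x)^{1/2}$, which proves the upper bound.

For the lower bound, place $2n$ disjoint balls of radius $r\asymp n^{-1/d}$ in $\mathcal X$. Put a rescaled copy of one smooth bump in each. Any $g$ in the span of these bumps satisfies $\mathcal E(g,g)\lesssim r^{-2}\|g\|_2^2$ and $\|g\|_H\lesssim r^{-t}\|g\|_2$. With $u=Gg$,
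$$\|g\|_2^2=\mathcal E(u,g)\le\mathcal E(u,u)^{1/2}\mathcal E(g,g)^{1/2}\lesssim(\|g\|_2\|u\|_2)^{1/2}r^{-1}\|g\|_2.$$
Therefore $\|Gg\|_2\gtrsim r^s\|g\|_H$. The span contains $n$ functions $g_j$ that are orthonormal in $H$ and satisfy $Gg_j|_{\mathbf X}=0$. By (2), $v_{\mathbf X}\ge\sum_j(Gg_j)^2$. Integrating gives $\mathrm{MSE}(\mathbf X)\gtrsim nr^{2s}\asymp n^{-2\nu/d}$. ∎

### 4.2 Random Designs

The irregular-domain experiments in [1] use uniformly random designs. For these designs, the geometry affects the exponent only above a smoothness threshold.

**Theorem 4.2 (Uniformly random designs).** *Let $x_1,\dots,x_n$ be independent and uniform on $\mathcal X$.*

*(a) On a corkscrew domain, in setting (D) or (R), $\sup_x\mathbb E\,v_{\mathbf X}(x)\lesssim n^{-2\nu/d}$ for every $\nu>2$.*

*(b) In setting (D), with constants independent of $\mathcal X$ and for every $\epsilon>0$,*
$$\mathbb E\,\mathrm{MSE}(\mathbf X)\le\begin{cases}Cn^{-2\nu/d},&\nu<2+d/2,\\ C_\epsilon\, n^{-1-4/d+\epsilon},&\nu\ge2+d/2.\end{cases}$$

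*(c) There is a bounded open set on which, in setting (D) and for all large $n$,*
$$\mathbb E\,\mathrm{MSE}(\mathbf X)\gtrsim n^{-1-4/d}(\log n)^{-4\mu}.$$

The proof is in Appendix B. Part (c) shows that the threshold $2+d/2$ cannot be raised. The values $d=2$ and $\nu=5/2$ used in [1] lie below it, so that procedure has the optimal rate on every bounded open subset of the plane.

## 5. The Gain from Boundary Information

Throughout this section, $A=I$ and the setting is (D).

### 5.1 Comparison with the Matérn GP

Let $f$ be a BdryMatérn path, observed on a uniformly random design. Let $\tilde f_n$ be the posterior mean of a zero-mean Matérn GP with the same smoothness $\nu$.

If $\partial\mathcal X$ is $C^\infty$, there is no gain in rate. Indeed, elliptic regularity gives a continuous embedding $\mathcal H\subset H^s(\mathcal X)$. The mean squared error of $\tilde f_n(x)$ is then at most a constant times the Matérn posterior variance. The latter has expectation $O(n^{-2\nu/d})$ by the proof of Theorem 4.2(a), with the Gagliardo–Nirenberg inequality in place of (5).

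A single re-entrant corner changes this conclusion.

**Theorem 5.1 (Polynomial gain on polygons).** *Let $\mathcal X\subset\mathbb R^2$ be a simple polygon whose largest interior angle is $\omega\in(\pi,2\pi)$, and set $\alpha=\pi/\omega$. Then*
$$\|f-\hat f_n\|_2^2=O_{\mathbb P}(n^{-\nu}).$$
*In contrast, $n^{1+\alpha}\|f-\tilde f_n\|_2^2$ is bounded away from zero in probability, and is $O_{\mathbb P}((\log n)^s)$.*

*The statements on $\tilde f_n$ remain true if the Matérn GP is also conditioned to vanish on all of $\partial\mathcal X$. They also remain true if its length-scale is estimated within a compact subset of $(0,\infty)$.*

The proof is in Appendix C. For a T-shaped domain and $\nu=5/2$, the two rates are $n^{-5/2}$ and $n^{-5/3}$. This confirms the acceleration suggested in [1]. It also shows that the way in which boundary information is used matters, since conditioning a smooth GP on the boundary values does not produce the gain.

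### 5.2 Comparison with Arbitrary Predictors

Let $d\ge2$. Let $\mathcal D$ be the class of domains $\{rz:z\in S^{d-1},\ 0\le r<R(z)\}$, where $R:S^{d-1}\to[\frac12,1]$ is smooth with Lipschitz constant at most one. Fix $g_*\in H$ equal to one on the unit ball. Consider the responses $f_0=G_{\mathcal X}g$, extended by zero, with $\mathcal X\in\mathcal D$ and $\|g\|_H\le\|g_*\|_H$.

**Theorem 5.2 (Gain over every predictor without boundary information).**

*(a) If $\mathcal X$ is known and the fill distance is $O(n^{-1/d})$, then $\|f_0-\hat f_n\|_2^2=O(n^{-1-2\nu/d})$ uniformly over this class.*

*(b) Consider any deterministic predictor that sees only $n$ values of $f_0$, at points which it may choose sequentially. For large $n$, its squared error in $L^2(\mathcal X)$ is at least $cn^{-3/(d-1)}$ for some $\mathcal X\in\mathcal D$ and $g=g_*$. Here $c>0$ depends only on $d$ and $\kappa$.*

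The proof is in Appendix D. We have $1+2\nu/d>3/(d-1)$ for all $\nu>2$ and $d\ge2$, and the difference grows without bound in $\nu$. Related recovery rates, for a known domain with unknown boundary values, are given in [17].

## 6. Conclusion

The prediction rate of the BdryMatérn GP is governed by the smoothness of its source, even when its sample paths are singular. Irregular boundaries slow down the Matérn GP but not the BdryMatérn GP, and this is why boundary information improves the rate.

Our analysis takes the BdryMatérn kernel as exact and its parameters as fixed, so it does not cover their estimation. For random designs on arbitrary domains with $\nu\ge2+d/2$, it identifies the exponent but leaves a factor $n^\epsilon$ undetermined.

## Appendix A. Proof of Theorem 3.3

We may assume $\beta\le\mu$. Put $h=n^{-1/d}$. Constants here may also depend on $\beta$ and on the regularity constants of the designs. The posterior expected loss equals $\|\hat f_n-f_0\|_2^2+\mathrm{MSE}(\mathbf X)$, and Theorem 3.1 bounds the second term. It remains to show that $\|\hat f_n-f_0\|_2\lesssim h^{\beta+2}$.

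**Approximation from $\mathcal H$.** Multiply $g_0$ by a smooth cutoff equal to one on $Q$, and apply a smooth low-pass filter at frequency $1/h$. Since $\beta<t$, this gives $g_1$ with
$$\|g_0-g_1\|_{L^\infty(Q)}\lesssim h^\beta,\qquad\|g_1\|_H\lesssim h^{\beta-t}.$$
Without elliptic regularity, applying $G$ to $g_0-g_1$ need not gain a factor $h^2$. We therefore add a correction to $g_1$.

Let $P=P_{h^2}$. The spectral theorem gives $\|Pw\|_{H^1}\lesssim h^{-1}\|w\|_2$. Let $S$ be convolution with a standard mollifier of radius $\epsilon h$. By (F1), the operator
$$Dw=Pw-(S\,\mathrm{Ext}\,Pw)|_{\mathcal X}$$
has norm $O(\epsilon)$ on $L^2(\mathcal X)$. Fix $\epsilon$ so that this norm is at most $1/2$, and define
$$w=(I-D)^{-1}\big[(g_0-g_1)|_{\mathcal X}\big],\qquad g_2=S\,\mathrm{Ext}\,Pw.$$
Then $\|w\|_2\lesssim h^\beta$ and $\|g_2\|_H\lesssim h^{\beta-t}$. Moreover, $g_0-g_1-g_2=(I-P)w$ on $\mathcal X$.

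Set $u=G(g_1+g_2)$ and $e=f_0-u=(I-P)Gw$. By (1),
$$\|u\|_{\mathcal H}\lesssim h^{\beta-t},\qquad\|e\|_2\lesssim h^{\beta+2}.$$

**The error at the design points.** Apply (F3) on $B_i=B(x_i,ch)$, and bound $g_2$ by applying Cauchy–Schwarz to the convolution. This gives
$$h^{d/2}|e(x_i)|\lesssim\|e\|_{L^2(B_i)}+h^{\beta+2+d/2}+h^2\|\mathrm{Ext}\,Pw\|_{L^2(B(x_i,(c+\epsilon)h))}.$$
The enlarged balls have bounded overlap, so $h^{d/2}|e(\mathbf X)|\lesssim h^{\beta+2}$.

**The upper bound.** Take $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)=1$, and let $b=\sum_ie(x_i)\chi((\cdot-x_i)/(ch))$. This function has compact support in $\mathcal X$, so
$$\|b\|_{\mathcal H}\le\|(\kappa^2-\Delta)b\|_H\lesssim h^{d/2-s}|e(\mathbf X)|\lesssim h^{\beta-t}.$$
Since $u+b$ interpolates $f_0$, minimality gives $\|\hat f_n\|_{\mathcal H}\lesssim h^{\beta-t}$. The function $\hat f_n-u$ equals $e$ on $\mathbf X$. Applying (3) to it yields $\|\hat f_n-u\|_2\lesssim h^{\beta+2}$, and hence $\|\hat f_n-f_0\|_2\lesssim h^{\beta+2}$.

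**Optimality.** Among $2n$ disjoint balls in $\mathcal X$ with radius of order $h$, any $n$-point design misses at least $n$. Place a smooth bump of height $c'h^{\beta+2}$ in each missed ball. For small $c'$, their sum and its negative both belong to the class. They give the same data, and their $L^2$ distance is of order $h^{\beta+2}$. ∎

## Appendix B. Proof of Theorem 4.2

We need two lemmas. The first adapts the iterated variance reduction of [22, 23]. The second is a variant of the leverage-score counting used in [24].

**Lemma B.1.** *Let $(\psi_x)_{x\in\mathcal X}$ be a measurable family in $H$ with $\|\psi_x\|\le b$, and let $\gamma>0$. Suppose that for every $x$ and every $r\le r_0$ there is a function $w$ with*
$$\|w\|_2^2+\|w\|_\infty\le C_0r^{-d},\qquad\Big\|\psi_x-\int w(y)\psi_y\,dy\Big\|\le br^\gamma.$$
*Then, for independent uniform points and every $p\ge2$,*
$$M_n:=\sup_x\big(\mathbb E\operatorname{dist}(\psi_x,\operatorname{span}\{\psi_{x_i}\}_{i\le n})^p\big)^{1/p}\le Cbn^{-\gamma/d}.$$
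*The constant $C$ depends only on $p,\gamma,d,C_0,r_0$ and $|Q|$.*

*Proof.* Let $R$ be the orthogonal projection onto the complement of $\operatorname{span}\{\psi_{x_i}\}_{i\le n}$. Draw $n$ further points $y_i$, and put $Z_i=|\mathcal X|w(y_i)R\psi_{y_i}$. Write $\mathbb E'$ for expectation over these new points. The distance from $\psi_x$ to the span of all $2n$ vectors is at most
$$br^\gamma+\Big\|n^{-1}\sum_i(Z_i-\mathbb E'Z_i)\Big\|.$$
By Rosenthal's inequality in Hilbert space [25], the conditional $p$th moment of the last term is at most
$$C_p\big[(n^{-1}\mathbb E'\|Z_1\|^2)^{p/2}+n^{1-p}\mathbb E'\|Z_1\|^p\big].$$

Suppose $\delta:=C_0|Q|r^{-d}/n\le1$. We have
$$n^{-1}\mathbb E'\|Z_1\|^2=\frac{|\mathcal X|}{n}\int w(y)^2\|R\psi_y\|^2dy.$$
By Minkowski's inequality, the $L^{p/2}$ norm of this random variable is at most $\delta M_n^2$. Since $\int|w|^p\le(C_0r^{-d})^{p-1}$, we also have $n^{1-p}\mathbb E\|Z_1\|^p\le\delta^{p-1}M_n^p$. Therefore
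$$M_{2n}\le br^\gamma+C_p'\delta^{1/2}M_n.$$

Take $r=Kn^{-1/d}$, with $K$ so large that $\delta\le1$ and $C_p'\delta^{1/2}\le2^{-1-\gamma/d}$. For $n\ge(K/r_0)^d$ we obtain
$$(2n)^{\gamma/d}M_{2n}\le2^{\gamma/d}K^\gamma b+\tfrac12n^{\gamma/d}M_n.$$
Since $M_n$ is non-increasing and at most $b$, iteration proves the claim. ∎

**Lemma B.2.** *Let $\psi_0,\dots,\psi_n$ lie in a Hilbert space, and let $U$ be a subspace of dimension at most $m$. Let $D_i$ be the distance from $\psi_i$ to the span of the other vectors. Then at most $2m$ indices satisfy $D_i>2\operatorname{dist}(\psi_i,U)$.*

*Proof.* Let $\mathcal I$ be the set of such indices. The vectors $(\psi_i)_{i\in\mathcal I}$ are linearly independent. Their dual basis $(\psi_i^*)$ in their span $S$ satisfies $\|\psi_i^*\|\le1/D_i$. With $\Pi$ the orthogonal projection onto $U$,
$$|\mathcal I|=\sum_{i\in\mathcal I}\langle\Pi\psi_i,\psi_i^*\rangle+\sum_{i\in\mathcal I}\langle\psi_i-\Pi\psi_i,\psi_i^*\rangle.$$
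The first sum is the trace of the compression of $\Pi$ to $S$, so it is at most $m$. The second sum is at most $|\mathcal I|/2$. ∎

**Proof of (a).** Let $T:H\to L^2(\mathcal X)$ be given by $Tg=Gg$, so that $T^*w=\int w(y)\phi_y\,dy$. Put $\lambda=r^{2s}$. By (5),
$$\|Tg\|_\infty^2\lesssim r^{-d}\big(\|Tg\|_2^2+\lambda\|g\|_H^2\big).\tag{8}$$
Take $g=(T^*T+\lambda)^{-1}\phi_x$ and $w=Tg$. Then
$$\|w\|_2^2+\lambda\|g\|_H^2=\langle\phi_x,g\rangle_H=w(x).$$
By (8), this quantity is $O(r^{-d})$. A second use of (8) gives $\|w\|_\infty\lesssim r^{-d}$. Finally,
$$\|\phi_x-T^*w\|_H=\lambda\|g\|_H\lesssim\lambda^{1/2}r^{-d/2}=r^\nu.$$
Lemma B.1 with $\gamma=\nu$ and $p=2$ gives the result. ∎

**Proof of (b).** Let $\mathbf X$ consist of $n$ uniform points, and define
$$\eta_m(x)=\operatorname{dist}\big(\phi_x,\ U_m+\operatorname{span}\{\phi_{x_i}\}\big).$$
Apply Lemma B.1 to the projections of $\phi_x$ onto $U_m^\perp$, with $w=p_{r^2}(x,\cdot)$. By (F2), (1) and (7), its assumptions hold with $\gamma=2$, $r_0=1$ and $b\asymp(m+1)^{-\mu/d}$. Thus, for every $p>2$,
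$$\sup_x\big(\mathbb E\,\eta_m(x)^p\big)^{1/p}\le C_p\,n^{-2/d}(m+1)^{-\mu/d}.\tag{9}$$

Now draw further uniform points $y_0,\dots,y_n$, and let $v=v_{\mathbf X\cup\{y_1,\dots,y_n\}}(y_0)$. The expected MSE for $2n$ points is $|\mathcal X|\,\mathbb Ev$.

Given $\mathbf X$, let $R$ be the orthogonal projection onto the complement of $\operatorname{span}\{\phi_{x_i}\}$. Apply Lemma B.2 to the vectors $R\phi_{y_i}$ and the subspace $RU_m$. Here $D_0^2=v$ and $\operatorname{dist}(R\phi_y,RU_m)=\eta_m(y)$. By exchangeability of the $y_i$,
$$\mathbb P\big(v>4\eta_m(y_0)^2\big)\le\frac{2m}{n+1}.\tag{10}$$

Write $\zeta_j=\eta_{2^j-1}(y_0)$ and $J=\lfloor\log_2n\rfloor$. We always have $v\le\zeta_0^2$. By considering the first $j$ for which $v>4\zeta_j^2$, we get
$$v\le4\zeta_J^2+4\sum_{j=1}^J\zeta_{j-1}^2\,\mathbf 1\{v>4\zeta_j^2\}.$$
Hölder's inequality, (9) and (10) now give
$$\mathbb Ev\le C_p\,n^{-4/d}\sum_{j=0}^J2^{-2j\mu/d}\,(2^j/n)^{1-2/p}.$$

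If $2\mu<d$, choose $p$ with $1-2/p>2\mu/d$. The sum is then $O(n^{-2\mu/d})$. If $2\mu\ge d$, the sum is $O(n^{-1+2/p})$ for every $p>2$. These are the two claimed bounds for even sample sizes. Odd sizes follow by monotonicity. ∎

**Proof of (c).** For $k\ge10$, let $z_k=(1/k,0,\dots,0)$, $B_k=B(z_k,2^{-k})$ and $\rho_k=1/(4k^2)$. Set $\mathcal X=\bigcup_kB_k$.

The balls $B(z_k,\rho_k)$ are disjoint, and $2^{-k}\le\rho_k/2$. So there is a bump $g_k$ that equals one on $B_k$, vanishes on all the other $B_j$, and satisfies $\|g_k\|_H\lesssim\rho_k^{-\mu}\lesssim k^{2\mu}$. The function $u_k=Gg_k$ vanishes outside $B_k$. For a rescaled bump $\chi\in C_c^\infty(B_k)$, Cauchy–Schwarz gives
$$\int u_k=\mathcal E(u_k,u_k)\ge\frac{(\int\chi)^2}{\mathcal E(\chi,\chi)}\gtrsim2^{-k(d+2)}.$$
Hence $\|u_k\|_2^2\gtrsim2^{-k(d+4)}$.

For large $n$, choose $k$ with $2^{-d-1}<n|B_k|/|\mathcal X|\le1/2$. With probability at least $1/2$, the design misses $B_k$. On this event, (2) gives
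$$\mathrm{MSE}(\mathbf X)\ge\|u_k\|_2^2/\|g_k\|_H^2\gtrsim n^{-1-4/d}(\log n)^{-4\mu}.\qquad∎$$

## Appendix C. Proof of Theorem 5.1

The bound for $\hat f_n$ follows from Theorem 4.2(a). Put $h=n^{-1/2}$, and note that $s=\nu+1$. Constants here may depend on the polygon.

We apply the corner expansion [26, Section 2.4] to $-\Delta u=g-\kappa^2u$. For $g\in L^2(\mathcal X)$, it states that
$$Gg=u_{\rm reg}+\sum_j\xi_j(g)\,\chi_j\,r_j^{\pi/\omega_j}\sin(\pi\vartheta_j/\omega_j),\qquad\|u_{\rm reg}\|_{H^2}+\sum_j|\xi_j(g)|\lesssim\|g\|_2.\tag{11}$$
The sum runs over the re-entrant corners, with angles $\omega_j$, polar coordinates $(r_j,\vartheta_j)$ and radial cutoffs $\chi_j$. The $\xi_j$ are linear functionals.

Fix $\gamma\in(\alpha,1)$. The function $u_{\rm reg}$ is $\gamma$-Hölder and vanishes on $\partial\mathcal X$. So, at distance $r$ from any corner,
$$|Gg|\lesssim r^\alpha\|g\|_2.\tag{12}$$

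**Step 1: cutting off the corners.** Let $g\in H$ and $u=Gg$, and let $\rho>0$ be small. We construct $F\in H^s(\mathbb R^2)$ that vanishes on $\partial\mathcal X$, satisfies $|F|\le|u|$ on $\mathcal X$, and equals $u$ at points of $\mathcal X$ at distance at least $\rho$ from the corners. It will obey
$$\|F\|_{H^s}\lesssim\log(1/\rho)\|g\|_H+\rho^{\alpha-\nu}\|g\|_{L^\infty(Q)}.\tag{13}$$

Split $u$ by a smooth dyadic partition of unity around each corner, and discard the pieces supported within distance $\rho$ of a corner. The piece away from all corners has an $H^s$ extension with norm $\lesssim\|g\|_H$.

Now consider the piece at scale $r$, with the corner placed at the origin. The function $u_r=u(r\,\cdot)$ solves $(\kappa^2r^2-\Delta)u_r=r^2g(r\,\cdot)$ on an annular sector $\{1/4<|x|<4\}$, and vanishes on its straight sides. We use local $H^s$ regularity at a flat Dirichlet boundary [27, Chapter 2], together with (12). These bound the $H^s$ norm of $u_r$ on the part $\{1/2<|x|<2\}$ by a constant times
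$$r^2\|g(r\,\cdot)\|_{H^t(B(0,4))}+r^\alpha\|g\|_2\lesssim r^{s-1}\|g\|_H+r^\alpha\|g\|_{L^\infty(Q)}.$$
Extend the rescaled piece from the sector to $\mathbb R^2$, with support in $B(0,4)$. Scaling back multiplies its norm by $O(r^{1-s})$. Summing over the dyadic scales $r\gtrsim\rho$ proves (13).

**Step 2: the norm of the Matérn predictor.** We have $\hat f_n=G\hat W$, where $\hat W=\mathbb E[W\mid\mathbf X,f(\mathbf X)]$. Given $\mathbf X$, this is a standard Gaussian vector in $\operatorname{span}\{\phi_{x_i}\}$, so $\mathbb E\|\hat W\|_H^2\le n$. Jensen's inequality gives $\mathbb E\|\hat W\|_{L^\infty(Q)}\le\mathbb E\|W\|_{L^\infty(Q)}<\infty$.

Let $\rho$ be the smaller of $h$ and the distance from $\mathbf X$ to the corners. Then $h/\rho=O_{\mathbb P}(1)$. Step 1 with $g=\hat W$ yields an interpolant $F$ of the data that vanishes on $\partial\mathcal X$.

In each variant of the theorem, $\tilde f_n$ minimizes a norm uniformly equivalent to that of $H^s(\mathbb R^2)$, over a set of interpolants that contains $F$. Since $\nu-\alpha>1$,
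$$\|\tilde f_n\|_{H^s}\lesssim\|F\|_{H^s}=O_{\mathbb P}(h^{-1}\log n+h^{\alpha-\nu})=O_{\mathbb P}(h^{\alpha-\nu}).\tag{14}$$

**Step 3: the lower bound.** Let $\xi$ be the functional in (11) at a corner of angle $\omega$. It is non-zero on $L^2$, because $\chi r^\alpha\sin(\alpha\vartheta)$ lies in the domain of $L$. Restrictions of functions in $H$ are dense in $L^2(\mathcal X)$, so $\xi(W)$ is a non-degenerate Gaussian variable.

For $0<\epsilon\le1$, let $\Sigma$ be the part of $\mathcal X$ within distance $\epsilon h$ of this corner. We have three estimates in $L^2(\Sigma)$:

- By scaling, $r^\alpha\sin(\alpha\vartheta)$ has distance $c(\epsilon h)^{1+\alpha}$ from the polynomials of degree less than $s$, with $c>0$.
- By (11), $f-\xi(W)r^\alpha\sin(\alpha\vartheta)$ has norm $\lesssim(\epsilon h)^{1+\gamma}\|W\|_2$.
- By (F4), $\tilde f_n$ has distance $\lesssim(\epsilon h)^s\|\tilde f_n\|_{H^s}$ from those polynomials.

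Together they give
$$\frac{\|f-\tilde f_n\|_2}{(\epsilon h)^{1+\alpha}}\ge c|\xi(W)|-Ch^{\gamma-\alpha}\|W\|_2-C\epsilon^{\nu-\alpha}\big(h^{\nu-\alpha}\|\tilde f_n\|_{H^s}\big).$$
The first term is almost surely positive, and the second tends to zero. The bracketed factor is bounded in probability by (14), and does not depend on $\epsilon$. Taking $\epsilon$ small proves the lower bound.

**Step 4: the upper bound.** Write
$$f-\tilde f_n=(f-\hat f_n)+(\hat f_n-F)+(F-\tilde f_n).$$
In $L^2$, the first term is $O_{\mathbb P}(h^\nu)$. The second is $O_{\mathbb P}(h^{1+\alpha})$ by (12). The third vanishes on $\mathbf X$, whose fill distance is $O_{\mathbb P}(h\sqrt{\log n})$. The classical sampling inequality [6] and (14) therefore bound it by $O_{\mathbb P}(h^{1+\alpha}(\log n)^{s/2})$. ∎

## Appendix D. Proof of Theorem 5.2

The domains in $\mathcal D$ have common corkscrew constants, so (a) follows from Theorem 3.1.

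For (b), fix a large constant $K$ and then a small constant $\epsilon>0$. Choose $\delta\asymp n^{-1/(d-1)}$ so that the unit sphere contains $2n$ disjoint caps $\Gamma_i=\{z:|z-z_i|<K\delta\}$.

**A reference response.** Define $J(|x|)=\int_{S^{d-1}}e^{\kappa x\cdot z}dz$ and
$$u_0(x)=\kappa^{-2}\big(1-J(|x|)/J(1-\delta)\big).$$
This function solves $(\kappa^2-\Delta)u_0=1$, decreases in $|x|$, and vanishes at $|x|=1-\delta$. For $\frac12\le|x|\le1$, its radial derivative is at most $-c_0$, where $c_0>0$ does not depend on $\delta$. Its positive part is the response on the ball of radius $1-\delta$. Run the predictor on this response, and let $x_1,\dots,x_n$ be the points it chooses.

**Two responses with the same data.** For $a\in[-1,1]^{2n}$, let $\varphi_a$ be the bounded solution of $(\kappa^2-\Delta)\varphi_a=0$ in the unit ball with boundary values $\epsilon\delta\sum_ia_i\mathbf 1_{\Gamma_i}$.

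Require $\varphi_a(x_j)=0$ whenever $|x_j|<1$. These are at most $n$ homogeneous linear equations, so they cut out a non-empty polytope in the cube. Take a vertex $a$ of this polytope, and write $\varphi=\varphi_a$. At least $n$ coordinates of $a$ equal $\pm1$.

The maximum principle gives $|\varphi|\le\epsilon\delta$. The interior gradient estimate then gives $|\nabla\varphi|\lesssim\epsilon$ for $|x|\le1-\delta/2$. So, for small $\epsilon$, the functions $u_0\pm\varphi$ are positive for $|x|\le1-3\delta/2$ and negative for $1-\delta/2\le|x|<1$. In between, their radial derivatives are at most $-c_0/2$ and their tangential derivatives are $O(\epsilon)$. By the implicit function theorem,
$$\mathcal X_\pm=\{|x|<1:u_0\pm\varphi>0\}\in\mathcal D.$$

The corresponding responses are $f_\pm=(u_0\pm\varphi)\mathbf 1_{\mathcal X_\pm}$. Both agree with the reference response at every $x_j$. The predictor therefore chooses the same points and returns the same function for both.

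**Their distance.** Suppose $|a_i|=1$, and let $x\in B((1-3\delta)z_i,\delta)$. The Poisson kernel of the unit ball at $x$ assigns to the complement of $\Gamma_i$ a mass
$$\lesssim\delta\int_{|z-z_i|\ge K\delta}|z-z_i|^{-d}dz\lesssim1/K.$$
For large $K$, the harmonic function with the same boundary values as $\varphi$ therefore has modulus at least $3\epsilon\delta/4$ at $x$. By the maximum principle, it differs from $\varphi(x)$ by at most $\kappa^2\epsilon\delta(1-|x|^2)/(2d)=O(\epsilon\delta^2)$.

Hence, for large $n$, we have $|\varphi|\ge\epsilon\delta/2$ on $n$ disjoint balls of radius $\delta$. All of these lie in $\mathcal X_+\cap\mathcal X_-$. It follows that
$$\|f_+-f_-\|^2_{L^2(\mathcal X_+\cap\mathcal X_-)}\gtrsim n\delta^{d+2}\asymp n^{-3/(d-1)}.$$
By the triangle inequality, the squared error of the predictor is at least a quarter of this quantity for one of the two responses. ∎
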